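\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\lft}{left}

\begin{document}

\title{Generic Identification of Independent Random Parameters and Unknown Noise in Parameter-Monotone Differential Equations from $d+2$ Cross-Sections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Repeated cross-sectional (RCS) data record each subject once. Generative models can fit a distribution of differential equation parameters to such data, but a perfect fit need not reveal the true distribution, and measurement noise can resemble heterogeneity. We prove that finitely many snapshots of one scalar output resolve both ambiguities for a class of nonlinear models with any number $d$ of parameters. If the parameters are independent and bounded, then almost every choice of $d+2$ observation times determines their distributions together with a completely unknown, time-independent law of additive noise. For mixtures of at most $H$ separated peaks, with independence inside each peak, $H(d+1)+1$ times suffice. The output must be analytic and monotone in each parameter, and no two trajectories may differ by a constant. At one corner of each true peak, we require a linear independence condition on the sensitivities and a doubling condition on the mass. No parametric form is assumed. The number $d+2$ is within one of optimal, and for $d\ge2$ no finite number suffices under arbitrary dependence. We verify the model assumptions for exponential and logistic growth, for sums of compartments, and, on a short time window and for generic corners, for the Lorenz system. Consistency of a correspondingly structured emulator-based Wasserstein estimator follows.
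\end{abstract}

\section{Introduction}

Differential equations (DEs) describe how an individual changes over time, and a distribution over their parameters describes how individuals differ. In many experiments, however, a measurement destroys the subject. The result is repeated cross-sectional (RCS) data: a few snapshots of the population, each made from different subjects. The task is to recover a distribution on a $d$-dimensional parameter space from finitely many one-dimensional distributions, all blurred by measurement noise.

Cho \textit{et al.} \cite{cho} proposed the emulator-informed deep generative model (EIDGM) for this task. It adjusts a parameter generator until simulated snapshots match the observed ones. Their work leaves two questions open. The first is whether matching snapshots implies recovering the parameter distribution. This is the basis of their validation on real data, yet their Lorenz experiments suggest that incorrect parameters can also fit. The second is whether noise can be told apart from heterogeneity. They omitted noise from their simulations for this reason and named the issue as a problem for future research.

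In this paper, we answer both questions for a class of nonlinear models. Without structure, the first answer is negative whenever $d\ge2$ (Proposition~\ref{prop:limits}). The populations simulated in \cite{cho} do have structure: they consist of a few peaks, and the parameters vary independently inside each peak. We prove that, under assumptions (A1)--(A4) below, such a structure makes both answers positive (Theorem~\ref{thm:main}). The weights, locations and shapes of the peaks, and the entire noise law, are then determined by finitely many generic snapshots. The peaks need not be narrow, and their contributions to a snapshot may overlap.

\subsection{Contribution}
\begin{itemize}
\item We prove that $d+2$ generic snapshots identify $d$ independent bounded parameters and an arbitrary additive noise law, under (A1)--(A4). Even a population of identical subjects with an unknown measurement offset requires $d+1$ snapshots. Thus, passing from $d+1$ unknown numbers to $d+1$ unknown distributions costs at most one more observation time.

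\item We extend the result to $H$ separated peaks with $H(d+1)+1$ snapshots. The proof is a unique continuation argument starting at a corner of the support. It replaces the factorization of characteristic functions used for linear models, which is unavailable here.

\item We check the assumptions for the three models of \cite{cho}, with the Lorenz system restricted to short times and generic corners. We also derive a consistency theorem for EIDGM-type estimators with a structured parameter generator and a noise generator.
\end{itemize}

\subsection{Related works}

\textbf{Models that are linear in the random quantities.} Kotlarski \cite{kotlarski} and Sz\'ekely and Rao \cite{szekely} recover independent variables from the \emph{joint} law of linear forms, which RCS data do not provide. Beran and Hall \cite{beran} treat regression with independent random coefficients. Zeng \textit{et al.} \cite{zeng} study snapshots of linear systems with random initial states through tomography and moments. Two results are closest to ours. Gaillac and Gautier \cite[Sec.~3.1]{gaillac} identify independent linear coefficients from finitely many regressor values in a triangular design. Vandermeulen \cite{vandermeulen} shows that $2k$ suitable linear projections identify a compactly supported sum of $k$ product measures on $\R^2$, and reaches higher dimensions through pairwise marginals. These results need linearity, at least after a change of each coordinate, whereas DE solutions usually depend nonlinearly on their parameters.

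\textbf{Nonlinear models.} Sontag \cite{sontag} proved that $2d+1$ generic experiments distinguish the distinguishable parameter vectors of an analytic DE. We borrow his dimension count to select observation times. For populations, Browning \textit{et al.} \cite{browning} analyze parametric families, Fox and Gandhi \cite{fox} use continuously varying covariates, and Lagemann \textit{et al.} \cite{lagemann} use subject-level covariates with further structural assumptions. The support theorems of \cite{mst} allow nonlinear outputs and general distributions. For a scalar output indexed by time, they need a continuum of times and $d\le2$. We know of no earlier theorem that identifies continuous nonparametric parameter laws and an unknown noise law from finitely many scalar snapshots of a general class of nonlinear models.

\textbf{Analytic tools.} Lemma~\ref{lem:system} is in the spirit of Schwartz's theory of mean-periodic functions \cite{schwartz} and uses a division argument of Malgrange's type \cite{malgrange}. Lemma~\ref{lem:kernel}(c) is a nonlinear version of Titchmarsh's convolution theorem \cite{titchmarsh}. Rescaling a matrix by means of its optimal assignment is known from max-algebra \cite{butkovic}. Tails of Laplace transforms are used to separate mixture components in \cite{kitamura}.

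\section{Methods}

\subsection{Description of the identification problem with RCS data}

Let $y(t;\p)$ be a scalar output of a DE. The vector $\p$ contains all quantities that vary between subjects, possibly including initial values. It lies in a compact box $Q\subset\R^d$. Observation times lie in an open interval $I$. We assume throughout that $y$ is real analytic on a neighborhood of $I\times Q$. This holds for an analytic DE with analytic output as long as its solutions exist.

An observation at time $t$ is $y(t;\p)+\varepsilon$, where $\p\sim\mu$ and $\varepsilon\sim\eta$ are independent. The noise law $\eta$ is an unknown probability measure on $\R$, the same at every time. It need not be centered or have moments, and its characteristic function may have zeros. The \emph{snapshot} at time $t$ is
\[
S_t(\mu,\eta)=\big(y(t;\cdot)_\#\mu\big)*\eta ,
\]
where $\#$ denotes the image measure. We make two assumptions on the model.
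\begin{itemize}
\item[(A1)] \emph{Monotonicity.} No derivative $\partial y/\partial p_i$ vanishes on $I\times Q$.
\item[(A2)] \emph{Individual identifiability.} If $y(\cdot;\p)-y(\cdot;\p')$ is constant on $I$, with $\p,\p'\in Q$, then $\p=\p'$.
\end{itemize}
After reversing the signs of some parameters, we take all the derivatives in (A1) to be positive. Assumption (A2) is necessary, since a constant difference can be absorbed into the noise.

\subsection{Populations with several peaks}

\begin{definition}
A \emph{peak} is a nonzero finite positive product measure $\mu_1\otimes\dots\otimes\mu_d$ on $Q$. Its \emph{box} is the product of the convex hulls of the supports of the $\mu_i$. Its \emph{corner} is the point $\cc$ with $c_i=\min\operatorname{supp}\mu_i$. The class $\mathcal M_H$ consists of the probability measures that are sums of at most $H$ peaks, where the boxes of any two peaks have disjoint sides in at least two coordinates.
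\end{definition}

In particular, $\mathcal M_1$ contains every law on $Q$ with independent coordinates. The marginals may be multimodal, discrete or singular.

\begin{definition}
A law in $\mathcal M_H$ is \emph{regular} if each of its peaks $\bigotimes_i\mu_i$, with corner $\cc$, satisfies the following.
\begin{itemize}
\item[(A3)] \emph{Independent sensitivities.} Put $a_i(t)=\partial_{p_i}y(t;\cc)$. For every $z\in\C$, the functions $a_i^{z-1}a_i'$, $1\le i\le d$, are linearly independent over $\C$ on $I$.
\item[(A4)] \emph{Doubling at the corner.} There is $C$ such that $\mu_i([c_i,c_i+2r])\le C\mu_i([c_i,c_i+r])$ for all $i$ and all $r>0$.
\end{itemize}
\end{definition}

Assumption (A4) concerns one endpoint of each marginal. It holds if there is an atom at $c_i$, or a density comparable to a power of $p_i-c_i$ near $c_i$. Uniform, beta and truncated normal laws are examples.

For $z=1$, (A3) is the usual sensitivity rank condition with an unknown offset. The full condition can be certified by a finite calculation. At a fixed time, the numbers $a_i^{-z}\partial_t^k(a_i^{z-1}a_i')$, $0\le k\le n$, form a matrix of polynomials in $z$. If its $d\times d$ minors have no common root, then (A3) holds.

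\section{Results}

\subsection{Identification of the population and the noise}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Let $\mu\in\mathcal M_H$ be regular, and set
\[
T=H(d+1)+1 .
\]
For Lebesgue-almost every $(t_1,\dots,t_T)\in I^T$, the following holds. If $\nu\in\mathcal M_H$, if $\eta$ and $\eta'$ are probability measures on $\R$, and if
\[
S_{t_j}(\mu,\eta)=S_{t_j}(\nu,\eta')\qquad(1\le j\le T),
\]
then $\nu=\mu$ and $\eta'=\eta$. The exceptional set depends only on the model, on $H$, and on the corners of $\mu$. For independent parameters, $T=d+2$.
\end{theorem}

The competing law $\nu$ need not be regular or close to $\mu$. The proof is given in the Supplemental materials.

Locally, (A3) is the only restriction on an analytic model. Suppose that the $a_i$ are positive and satisfy (A3) at $\cc$. Then (A1) holds on a smaller interval and a small box around $\cc$. By the case $z=1$, there are $d$ times $\tau_k$ in that interval at which the matrix $(a_i'(\tau_k))$ is invertible. The map $\p\mapsto(\partial_ty(\tau_k;\p))_k$ is then injective near $\cc$, which gives (A2) on a small box.

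The next proposition shows that the number $d+2$ is nearly optimal and that some restriction on dependence is needed. Its second part uses a classical counting argument from the theory of superpositions of functions.

\begin{proposition}\label{prop:limits}
(i) Let $\cc$ be an interior point of $Q$ satisfying (A3). For almost every choice of $d$ times, $(\delta_{\cc},\delta_0)$ has the same snapshots as some $(\delta_{\p},\delta_b)$ with $\p\ne\cc$.

(ii) Let $d\ge2$, and let $\mu$ have a density bounded away from zero on some ball. For any finite set of times, there is a probability measure $\nu\neq\mu$ on $Q$ with the same noiseless snapshots.
\end{proposition}

\begin{proof}
(i) The $a_i$ are linearly independent and analytic, so $(a_i(t_j))$ is invertible for almost all times. For small $b\ne0$, the inverse function theorem solves $y(t_j;\p)+b=y(t_j;\cc)$.

(ii) Let the times be $t_1,\dots,t_T$, and consider $P=\sum_{|m|\le n}b_m(\p)\partial^m$. By the chain rule, $T(n+1)$ linear equations on the $b_m$, with analytic coefficients, ensure that $P[g(y(t_j;\cdot))]=0$ for all $j$ and all smooth $g$. For large $n$, there are $\binom{n+d}{d}>T(n+1)$ unknowns. On a smaller ball where the system has constant rank, we obtain a nonzero $P$ with analytic coefficients. Choose a test function $\phi$ in this ball with $P^*\phi\ne0$. Then $P^*\phi\,d\p$ has zero image under every $y(t_j;\cdot)$, and in particular zero mass. Add a small multiple of it to $\mu$.
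\end{proof}

In the following examples, $I\subset(0,\infty)$. Linear relations on $I$ extend by analytic continuation, so they can be tested outside $I$. Assumptions (A1)--(A3) persist when some parameters are fixed at known values.

\subsection{Exponential growth and compartment models}

Let $y=y_0e^{rt}$, with $y_0>0$ and $r>0$ on $Q$. The sensitivities $e^{rt}$ and $y_0te^{rt}$ are positive. Letting $t\to-\infty$ proves (A2). The ratio of the two functions in (A3) is a nonzero multiple of $t^{z-1}(1+rt)$, which is never constant. Thus (A1)--(A3) hold at every corner.

For an example of arbitrary dimension, let $y=\sum_{k=1}^nx_k$, where $x_k'=u_k-r_kx_k$ and $x_k(0)=0$. Take $u_k>0$, and let the $r_k$ range over disjoint positive intervals. Linear independence of exponentials gives (A2). Up to sign, the sensitivities are
\[
\int_0^te^{-r_k\tau}d\tau\qquad\text{and}\qquad u_k\int_0^t\tau e^{-r_k\tau}d\tau .
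\]
They are positive and have positive limits as $t\to\infty$. The functions in (A3) are therefore asymptotic to nonzero multiples of $e^{-r_kt}$ and $te^{-r_kt}$, so they are independent. For $H=1$ and under (A4), $2n+2$ generic snapshots of the sum determine all $2n$ parameter laws and the noise.

\subsection{Logistic population model}

Let $y'=ry(1-y/K)$ and $y(0)=y_0$, with $r>0$ and $0<y_0<K$ on $Q$. Write $E=e^{rt}$ and $D=K+y_0(E-1)$. Then $y=Ky_0E/D$, and
\[
\partial_{y_0}y=\frac{K^2E}{D^2},\qquad
\partial_Ky=\frac{y_0^2E(E-1)}{D^2},\qquad
\partial_ry=\frac{Ky_0(K-y_0)\,tE}{D^2}.
\]
These are positive. Every solution tends to $0$ as $t\to-\infty$ and determines its parameters, so (A2) holds. After division by the first, the functions in (A3) are nonzero multiples of
\[
1,\qquad
R_1=(E-1)^{z-1}\frac{(2K-y_0)E-K+y_0}{K-y_0-y_0E},\qquad
R_2=t^z+\frac{t^{z-1}D}{r(K-y_0-y_0E)} .
\]
As $t\to\infty$, we have $R_1=CE^{z-1}(1+O(1/E))$ with $C\ne0$, while $R_2=t^z-t^{z-1}/r$ up to an exponentially small term. At least one of these two powers of $t$ is nonconstant, and it cannot be cancelled by a constant and an exponential. Hence $R_2$ occurs in no linear relation. The function $R_1$ is nonconstant, because its continuation vanishes at $E=(K-y_0)/(2K-y_0)$.

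Thus (A1)--(A3) hold on every such box and at every corner. For $H=1$, the theorem requires four snapshots when $(r,K)$ is random, and five when $y_0$ is random as well.

\subsection{Lorenz system}

Consider
\[
X'=\sigma(Y-X),\qquad Y'=X(\rho-Z)-Y,\qquad Z'=XY-\beta Z,
\]
with $\sigma>0$ on $Q$. Only $X$ is observed. The initial state is known and satisfies $X_0\ne Y_0$ and $X_0Z_0\ne0$, as in \cite{cho}. Uniformly on $Q$, the variational equations give
\[
\partial_\sigma X=(Y_0-X_0)t+O(t^2),\quad
\partial_\rho X=\tfrac12\sigma X_0t^2+O(t^3),\quad
\partial_\beta X=\tfrac16\sigma X_0Z_0t^3+O(t^4).
\]
Hence (A1) holds on some interval $I=(0,t_*)$. The first three derivatives of $X$ at $0$ determine $\sigma,\rho,\beta$ in turn, which gives (A2). For $z\ne0$, the functions in (A3) have the distinct leading exponents $z-1$, $2z-1$ and $3z-1$ at $t=0$, so they are independent.

For $z=0$, write $\log a_i=\text{const}+i\log t+A_it+B_it^2+O(t^3)$ for $i=1,2,3$, and put $k=X_0/(Y_0-X_0)$. Two further differentiations of the variational equations show the following dependence on $(\rho,\beta)$.
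\begin{itemize}
\item The quantities $A_1-k\rho/2$, $A_2$ and $A_3+\beta/2$ depend on neither.
\item The quantities $B_1+k^2\rho^2/8$, $B_2$ and $B_3$ are affine in $\rho$, with a coefficient of $\rho$ that does not involve $\beta$.
\end{itemize}
The determinant of the three vectors $(i,A_i,B_i)$ therefore contains $\rho^2\beta$ with coefficient $k^2/8\ne0$. So (A3) holds for all corners outside a proper algebraic subset. For these corners, the theorem applies with $4H+1$ snapshots of $X$ in $(0,t_*)$.

\section{Application to emulator-informed estimation}

Theorem~\ref{thm:main} suggests two changes to EIDGM. Within each peak, each parameter should be generated from its own latent variable. A separate generator, shared by all times, should produce the noise.

For $\delta>0$, let $\mathcal M_{H,\delta}\subset\mathcal M_H$ be the subclass in which the required disjoint sides are at distance at least $\delta$. Let $P_{j,n}$ be the empirical law of $n$ independent observations at $t_j$. For an emulator $m_n$ of $y$ and the Wasserstein distance $W_1$, define
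\[
\mathcal L_n(\nu,\eta')=\sum_{j=1}^TW_1\Big(P_{j,n},\ \big(m_n(t_j;\cdot)_\#\nu\big)*\eta'\Big).
\]

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let the times be non-exceptional, let $\mu\in\mathcal M_{H,\delta}$, and let $\eta$ have a finite mean. Suppose that $\max_j\sup_Q|m_n(t_j;\cdot)-y(t_j;\cdot)|\to0$. Let $(\nu_n,\eta_n)$ minimize $\mathcal L_n$, up to $o(1)$, over $\mathcal M_{H,\delta}$ and all noise laws with finite mean. Then, almost surely, $\nu_n\to\mu$ and $\eta_n\to\eta$ weakly.
\end{corollary}

\begin{proof}
Almost surely, $P_{j,n}\to S_{t_j}(\mu,\eta)$ in $W_1$. Replacing $m_n$ by $y$ changes $\mathcal L_n$ uniformly by $o(1)$. Hence $S_{t_j}(\nu_n,\eta_n)\to S_{t_j}(\mu,\eta)$. Since $y(t_j;\cdot)$ is bounded, the $\eta_n$ are tight. The class $\mathcal M_{H,\delta}$ is weakly compact, because product structure and $\delta$-separation pass to limits. Every limit point of $(\nu_n,\eta_n)$ has the true snapshots, so it equals $(\mu,\eta)$ by Theorem~\ref{thm:main}.
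\end{proof}

\section{Conclusion}

We proved that, under (A1)--(A4), finitely many generic snapshots separate noise from heterogeneity and determine both without parametric assumptions. Independence within separated peaks supplies the information that is lost when subjects cannot be followed over time.

The result has several limitations. First, it gives identification and consistency, but no convergence rate and no guarantee that adversarial training finds a minimizer. Second, it does not certify a particular set of times. The amyloid data in \cite{cho} have four time points and two random parameters, which matches $d+2$, but we have not shown that those four times are non-exceptional. Third, we do not claim that (A1), (A3) or (A4) is necessary, or that the dependence on $H$ is optimal. In particular, long chaotic time windows and densities that vanish to infinite order at their endpoints are not covered.

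\begin{thebibliography}{99}
\bibitem{cho} H. Cho, S. W. Cho, H. Jo, and H. J. Hwang, ``Estimation of system parameters including repeated cross-sectional data through emulator-informed deep generative model,'' arXiv:2412.19517, 2024.
\bibitem{kotlarski} I. Kotlarski, ``On characterizing the gamma and the normal distribution,'' \emph{Pacific J. Math.}, vol. 20, 1967.
\bibitem{szekely} G. J. Sz\'ekely and C. R. Rao, ``Identifiability of distributions of independent random variables by linear combinations and moments,'' \emph{Sankhy\=a Ser. A}, vol. 62, 2000.
\bibitem{beran} R. Beran and P. Hall, ``Estimating coefficient distributions in random coefficient regressions,'' \emph{Ann. Statist.}, vol. 20, 1992.
\bibitem{zeng} S. Zeng, S. Waldherr, C. Ebenbauer, and F. Allg\"ower, ``Ensemble observability of linear systems,'' \emph{IEEE Trans. Automat. Control}, vol. 61, 2016.
\bibitem{gaillac} C. Gaillac and E. Gautier, ``Nonparametric classes for identification in random coefficients models when regressors have limited variation,'' arXiv:2105.11720, 2021.
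\bibitem{vandermeulen} R. A. Vandermeulen, ``The silhouette operator: Identifiability of low-rank measures from one-dimensional projections,'' arXiv:2610.09687, 2026.
\bibitem{sontag} E. D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol. 12, 2002.
\bibitem{browning} A. P. Browning, C. Drovandi, I. W. Turner, A. L. Jenner, and M. J. Simpson, ``Efficient inference and identifiability analysis for differential equation models with random parameters,'' \emph{PLoS Comput. Biol.}, vol. 18, 2022.
\bibitem{fox} J. T. Fox and A. Gandhi, ``Identifying heterogeneity in economic choice models,'' NBER Working Paper 15147, 2009.
\bibitem{lagemann} C. Lagemann, K. Lagemann, S. L. Brunton, and S. Mukherjee, ``Learning individual dynamics from sparse cross-sectional snapshots,'' arXiv:2605.23470, 2026.
\bibitem{mst} M. Mazzucchelli, M. Salo, and L. Tzou, ``A general support theorem for analytic double fibration transforms,'' arXiv:2306.05906, 2023.
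\bibitem{schwartz} L. Schwartz, ``Th\'eorie g\'en\'erale des fonctions moyenne-p\'eriodiques,'' \emph{Ann. of Math.}, vol. 48, 1947.
\bibitem{malgrange} B. Malgrange, ``Existence et approximation des solutions des \'equations aux d\'eriv\'ees partielles et des \'equations de convolution,'' \emph{Ann. Inst. Fourier}, vol. 6, 1956.
\bibitem{titchmarsh} E. C. Titchmarsh, ``The zeros of certain integral functions,'' \emph{Proc. London Math. Soc.}, ser. 2, vol. 25, 1926.
\bibitem{butkovic} P. Butkovi\v{c} and F. Hevery, ``A condition for the strong regularity of matrices in the minimax algebra,'' \emph{Discrete Appl. Math.}, vol. 11, 1985.
\bibitem{kitamura} Y. Kitamura and L. Laage, ``Nonparametric analysis of finite mixtures,'' working paper, 2018.
\end{thebibliography}

\appendices
\section{Supplemental materials}

\subsection{Mathematical analysis}

We prove Theorem~\ref{thm:main} in five steps. 1) We select generic times. 2) We solve the linear system that governs the logarithms of the Laplace transforms to leading order. 3) We estimate the effect of the nonlinearity. 4) We show that two peaks whose snapshots agree, up to noise, near their left ends are proportional near their common corner. 5) We extend this agreement to the whole population.

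Apart from the noise laws, all measures below are finite and compactly supported. The letters $C,c$ denote positive constants, and $\asymp$ means comparable up to such constants. For a signed measure $\rho$ on $\R$, put
\[
\hat\rho(\lambda)=\int e^{-\lambda s}d\rho(s),\qquad \lft(\rho)=\min\operatorname{supp}\rho,
\]
with $\lft(0)=\infty$. We use two standard facts.

\smallskip
\noindent(F1) We have $\limsup_{\lambda\to+\infty}\lambda^{-1}\log|\hat\rho(\lambda)|=-\lft(\rho)$, and this is a limit if $\rho$ is positive. The signed case follows from the Phragm\'en--Lindel\"of and Paley--Wiener theorems.

\smallskip
\noindent(F2) Call a function \emph{flat} if it is $O(|\lambda|^{-N})$ at infinity for every $N$. If $\rho$ lives on $[0,\infty)$ and $\hat\rho$ is flat on the positive axis, then it is flat on $|\arg\lambda|\le\pi/4$. To see this, apply the two-constants theorem to the bounded function $\hat\rho$ on $\{R/2<|\lambda|<2R,\ 0<\pm\arg\lambda<\pi/2\}$.

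\smallskip
A positive measure $m$ with $\lft(m)=0$ is \emph{doubling} if $\hat m(\lambda)\le C\hat m(2\lambda)$ for $\lambda>0$. Condition (A4) at $0$ implies this, since $\hat m(\lambda)=\int_0^\infty m([0,u/\lambda])e^{-u}du$. So does boundedness of $-\lambda\hat m'(\lambda)/\hat m(\lambda)$. For doubling $m$, fixed $a>0$, and $\lambda\ge1$,
\begin{equation}\label{eq:doubling}
\hat m(\lambda)\ge c\lambda^{-C},\qquad
\hat m(a\lambda)\asymp\hat m(\lambda),\qquad
\int(\lambda s)^ke^{-\lambda s}dm\le C_k\hat m(\lambda).
\end{equation}
In particular, every derivative of positive order of $x\mapsto\log\hat m(e^x)$ is bounded.

\smallskip
\noindent(F3) Let $m=\bigotimes_k m_k$ have doubling factors, and let $\Psi(\q)\asymp\sum_kq_k$ on its support. For some $\theta>0$,
\[
\Big|\int e^{-\lambda\Psi}dm\Big|\asymp\prod_k\hat m_k(|\lambda|)\qquad(|\arg\lambda|\le\theta).
\]
For real $\lambda$, this follows from doubling. Replacing $\lambda$ by $\operatorname{Re}\lambda$ changes the integral by at most
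\[
|\operatorname{Im}\lambda|\int\Psi e^{-\Psi\operatorname{Re}\lambda}dm\le C\tan\theta\prod_k\hat m_k(|\lambda|),
\]
which proves the claim for small $\theta$.

\subsubsection{Choosing the observation times}

\begin{lemma}\label{lem:count}
Let $W\subset\C^n$, and let $f(t,w)$ be holomorphic near $I\times W$. For almost every $(t_1,\dots,t_T)\in I^T$, every $w\in W$ with $f(\cdot,w)\not\equiv0$ on $I$ satisfies $f(t_j,w)=0$ for at most $n$ indices $j$.
\end{lemma}

\begin{proof}
It suffices to treat $T=n+1$. Let $V$ be the complex analytic set $\{(\mathbf t,w):f(t_j,w)=0\text{ for all }j\}$. Take a point of $V$ with $\mathbf t\in I^T$ and $f(\cdot,w)\not\equiv0$. It is isolated in its fiber over $w$, so it has a neighborhood in $V$ of dimension at most $n$. Countably many such neighborhoods cover these points. By the rank theorem, their projections to $\C^{n+1}$ lie in countably many complex submanifolds of dimension at most $n$. Each submanifold is locally contained in the zero set of a nonzero holomorphic function, so it meets $\R^{n+1}$ in a null set.
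\end{proof}

Consider a finite list of curves depending analytically on $n$ parameters. Call a time a \emph{tie} if two curves of the list that are not identical on $I$ take the same value at that time. Apply Lemma~\ref{lem:count} to every product of differences of these curves, each pair being used at most once. We obtain:
\begin{equation}\label{eq:ties}
\text{for almost all times, and all parameter values, at most $n$ of the $t_j$ are ties.}
\end{equation}

Fix a corner $\cc$ and times $\tau_0,\dots,\tau_{d+1}$. Put $a_{ji}=a_i(\tau_j)$ for $1\le i\le d$. Put $a_{j0}=1$, which represents the noise, and $\alpha_{ji}=\log a_{ji}$. Call the times \emph{admissible} for $\cc$ if the following hold.
\begin{itemize}
\item[(G1)] For every $z\in\C$, the $(d+1)\times d$ matrix
\[
\mathsf K(z)_{ji}=\int_{\alpha_{0i}}^{\alpha_{ji}}e^{zu}du\qquad(1\le j\le d+1,\ 1\le i\le d)
\]
has rank $d$.
\item[(G2)] The sums $\sum_{j=0}^d\alpha_{j,\pi(j)}$ are distinct for distinct permutations $\pi$ of $\{0,\dots,d\}$.
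\end{itemize}

\begin{lemma}\label{lem:admissible}
If (A3) holds at $\cc$, almost every tuple of $d+2$ times is admissible.
\end{lemma}

\begin{proof}
Condition (G1) fails exactly when, for some $z,b\in\C$ and $v\in\C^d\setminus\{0\}$, the function
\[
f(t)=\sum_iv_i\int_0^{\log a_i(t)}e^{zu}du-b
\]
vanishes at all $d+2$ times. This shows also that (G1) does not depend on their order. By (A3), $f'=\sum_iv_ia_i^{z-1}a_i'\not\equiv0$. Normalizing one coordinate of $v$ leaves $d+1$ complex parameters, so Lemma~\ref{lem:count} applies.

The difference of two sums in (G2) depends on some $\tau_j$ through $\log a_i-\log a_k$, where $i\ne k$ and $a_0=1$. This analytic function is nonconstant by (A3) with $z=0$.
\end{proof}

\subsubsection{The linearized system}

For $g:\R\to\R^d$, define
\[
(\mathcal Kg)_j(x)=\sum_{i=1}^d\int_{\alpha_{0i}}^{\alpha_{ji}}g_i(x+u)\,du\qquad(1\le j\le d+1).
\]

\begin{lemma}\label{lem:system}
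Assume (G1), and let $0<\beta'<\beta$. Let $g$ be smooth, with $g$ and each derivative $O(e^x)$ as $x\to+\infty$. If $\mathcal Kg$ and its first three derivatives are $O(e^{-\beta x})$ as $x\to+\infty$, then $g=O(e^{-\beta'x})$.
\end{lemma}

\begin{proof}
After multiplying by a smooth cutoff, we may assume that $g=0$ for $x\le0$. For $\operatorname{Re}z>1$, the transform $\tilde g(z)=\int g(x)e^{-zx}dx$ satisfies $\mathsf K(z)\tilde g(z)=b(z)$, where $b$ is the transform of $\mathcal Kg$. The function $b$ is holomorphic for $\operatorname{Re}z>-\beta$, and it is $O(|z|^{-3})$ on closed vertical strips there. By Cramer's rule, the product of $\tilde g$ with each maximal minor of $\mathsf K$ extends holomorphically to this half-plane. The minors have no common zero, so $\tilde g$ itself extends.

Fix a maximal minor $\Delta\not\equiv0$ of $z\mathsf K(z)$. The entries of $z\mathsf K(z)$, and hence $\Delta$, are finite linear combinations of exponentials $e^{\omega z}$ with real $\omega$. Cramer's rule gives $\Delta\tilde g=O(|z|^{-2})$ on closed vertical strips. For $z$ in such a strip, the translates $\Delta(z+\cdot)$ lie in a compact family of nonzero exponential sums. Fix a small $r>0$. Each member of the family has no zero on some circle about $0$ of radius less than $r$, and nearby members are bounded below on that circle. Compactness and the maximum principle give
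\[
|\tilde g(z)|\le C\sup_{|u|\le r}|(\Delta\tilde g)(z+u)|=O(|z|^{-2}).
\]
Now move the inversion contour to $\operatorname{Re}z=-\beta'$.
\end{proof}

\subsubsection{Estimates for nonlinear images of product measures}

The next lemma bounds an integral against a signed measure by the size of its Laplace transform. It therefore retains the cancellation in that measure.

\begin{lemma}\label{lem:transfer}
Let $\sigma$ be a signed measure on $[0,S]$. Let $0<\delta<1/2$, $\ell>0$ and $|\arg\zeta|\le\pi/4$, and suppose that
\begin{equation}\label{eq:growth}
|\hat\sigma(\zeta+u)|\le Me^{\ell|u|}\qquad(|u|\le\delta|\zeta|).
\end{equation}
Let $B$ be analytic near $[0,S]\cup\{|s|\le6\ell\}$. Suppose that $|B|\le b$ on the disc and $|e^{-\zeta s}B(s)|\le C_0e^{-c_0|\zeta|s}$ on $[0,S]$. Then
\[
\Big|\int e^{-\zeta s}B\,d\sigma\Big|\le2Mb+C(1+b)e^{-c\ell|\zeta|},
\]
where $C,c$ depend only on $\delta,C_0,c_0$ and the total variation of $\sigma$.
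\end{lemma}

\begin{proof}
Let $P$ be the Taylor polynomial of $B$ at $0$ of degree $N=\lfloor\delta\ell|\zeta|\rfloor$. Its $n$th coefficient has modulus at most $b(6\ell)^{-n}$. For $n\le N$, Cauchy's estimate on the circle of radius $n/\ell$ gives $|\hat\sigma^{(n)}(\zeta)|\le M(e\ell)^n$. Thus
\[
\Big|\int e^{-\zeta s}P\,d\sigma\Big|\le Mb\sum_{n\ge0}(e/6)^n\le2Mb .
\]
For $0\le s\le3\ell$, we have $|B-P|\le b2^{-N}$. For $s>3\ell$,
\[
|P(s)|\le2b\Big(\frac{s}{3\ell}\Big)^N\le2be^{\delta|\zeta|s/3},
\]
so $|e^{-\zeta s}P(s)|\le2be^{-|\zeta|s/2}$. Together with the assumed bound on $e^{-\zeta s}B$, these inequalities control the integral of $e^{-\zeta s}(B-P)$.
\end{proof}

Let $Y(s,\q)$ be real analytic near a box $[0,S]\times Q'\subset[0,\infty)^d$ with a vertex at $0$. Assume that $Y(0)=0$ and that all first derivatives are positive on the box. Put $a=\partial_sY(0)$. Let $m=\bigotimes_km_k$ be a product of doubling measures on $Q'$, and let $\sigma$ be a signed measure on $[0,S]$. Define
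\[
U(\lambda)=\iint e^{-\lambda Y}d\sigma\,dm,\qquad
A(\lambda,s)=\int e^{-\lambda(Y(s,\q)-Y(s,0))}dm(\q).
\]
If $d=1$, then $A=1$. By (F3), $|A(\lambda,0)|\asymp\prod_k\hat m_k(|\lambda|)$ in a sector.

\begin{lemma}\label{lem:kernel}
There is $\theta\in(0,\pi/4)$ such that, for each $\delta\in(0,1/2)$, there are $\ell_0,C,c>0$ with the following properties. Let $|\lambda|\ge1$, $|\arg\lambda|\le\theta$ and $0<\ell\le\ell_0$, and let \eqref{eq:growth} hold at $\zeta=a\lambda$. Then:
\begin{itemize}
\item[(a)] $|U(\lambda)/A(\lambda,0)|\le CMe^{C|\lambda|\ell^2}+Ce^{-c\ell|\lambda|}$.
\item[(b)] If $Y(s,0)=as$, then $|U(\lambda)/A(\lambda,0)-\hat\sigma(a\lambda)|\le C\ell M+Ce^{-c\ell|\lambda|}$.
\end{itemize}
In addition, for every nonzero $\sigma$:
\begin{itemize}
\item[(c)] $\lft\big(Y_\#(\sigma\otimes m)\big)=Y(\lft(\sigma),0)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $s$ in $[0,S]$ or in a small complex disc $|s|\le r$, the derivatives $\partial_{q_k}Y(s,\q)$ have small argument and modulus bounded below. For small $\theta$, it follows that
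\[
\operatorname{Re}\big[\lambda(Y(s,\q)-Y(s,0))\big]\ge c|\lambda|\sum_kq_k .
\]
By doubling and (F3), $|A(\lambda,s)/A(\lambda,0)|\le C$ for these $s$.

For (a), apply Lemma~\ref{lem:transfer} to
\[
B(s)=e^{-\lambda(Y(s,0)-as)}A(\lambda,s)/A(\lambda,0),
\]
with $b=Ce^{C|\lambda|\ell^2}$. For small $\ell_0$, the factor $1+b$ in the remainder is absorbed by decreasing $c$. For (b), take $B(s)=A(\lambda,s)/A(\lambda,0)-1$. Schwarz's lemma allows $b=C\ell$.

For (c), subtract $Y(\lft(\sigma),0)$ from $Y$ and use the resulting $Y(s,0)$ as the new variable $s$. We may thus assume that $\lft(\sigma)=0$ and $Y(s,0)=s$. Suppose that the image measure vanishes near $0$. By \eqref{eq:doubling}, $U(\lambda)/A(\lambda,0)=O(e^{-c|\lambda|})$ in the sector. Take $\delta=1/4$, and fix $\ell\le\ell_0$ with $C\ell\le1/2$ in (b).

For large $\Lambda$, let $\zeta$ maximize $|\hat\sigma(\zeta)|e^{-\ell|\zeta-\Lambda|}$ over $\operatorname{Re}\zeta\ge0$. If $|\zeta-\Lambda|\ge\theta\Lambda/2$, the maximum is $O(e^{-c\Lambda})$. Otherwise, $\zeta$ lies in the sector and \eqref{eq:growth} holds with $M=|\hat\sigma(\zeta)|$. Then (b) gives $M\le M/2+O(e^{-c\Lambda})$. In both cases $\hat\sigma(\Lambda)=O(e^{-c\Lambda})$, contrary to (F1).
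\end{proof}

\subsubsection{Uniqueness near a corner}

\begin{proposition}\label{prop:corner}
Let $\mu=\bigotimes_i\mu_i$ and $\nu=\bigotimes_i\nu_i$ be peaks with the same corner $\cc$, and let $\mu$ satisfy (A4). Let $\tau_0,\dots,\tau_{d+1}$ be admissible for $\cc$, and put $Y_j=y(\tau_j;\cdot)-y(\tau_j;\cc)$. Let $F_j$ and $G_j$ be Laplace transforms of signed measures on $[0,\infty)$ that coincide near $0$ with $(Y_j)_\#\mu$ and $(Y_j)_\#\nu$, respectively. Suppose that
\begin{equation}\label{eq:ratio}
F_jG_k=F_kG_j\qquad\text{for all }j,k.
\end{equation}
Then there are $\kappa_i>0$ with $\mu_i=\kappa_i\nu_i$ near $c_i$, and $F_j(\lambda)/G_j(\lambda)\to\prod_i\kappa_i$ as $\lambda\to+\infty$.
\end{proposition}

\begin{proof}
\emph{Coordinates.} Translate $\cc$ to $0$. By (G2), we can reorder $\tau_0,\dots,\tau_d$ so that the identity uniquely minimizes $\sum_j\alpha_{j,\pi(j)}$. Give the edge $i\to k$ of the complete directed graph on $\{0,\dots,d\}$ the weight $\alpha_{ik}-\alpha_{ii}-\chi$, for $i\ne k$. For small $\chi>0$, every cycle has positive weight. Let $\omega_i$ be the least weight of a path starting at $i$, the empty path included. Then $\alpha_{ii}+\omega_i+\chi\le\alpha_{ik}+\omega_k$.

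Rescale each $p_k$ so that column $k$ of $(a_{jk})$ is multiplied by $e^{\omega_k-\omega_0}$. Next, replace $p_i$ by $Y_i(p_i\ee_i)/a_{ii}$, which does not change any $a_{jk}$. We obtain
\begin{equation}\label{eq:dominance}
a_{ik}\ge e^{\chi}a_{ii}\quad(0\le i,k\le d,\ i\ne k),\qquad
Y_i(s\ee_i)=a_{ii}s\quad(1\le i\le d).
\end{equation}
These analytic changes of single coordinates preserve product structure, monotonicity, (A4) and (G1).

\smallskip
\emph{The measures $\nu_i$ are doubling.} Fix $\epsilon\in(0,1)$. Near $0$ in the positive orthant, $Y_j$ lies between $(1\pm\epsilon)\sum_ia_{ji}p_i$. Contributions away from $0$ are exponentially small, whereas $\hat\nu_i(\lambda)=e^{-o(\lambda)}$. Hence, for large real $\lambda$,
\begin{equation}\label{eq:sandwich}
\tfrac12\prod_i\hat\nu_i\big((1+\epsilon)a_{ji}\lambda\big)\le G_j(\lambda)\le2\prod_i\hat\nu_i\big((1-\epsilon)a_{ji}\lambda\big).
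\end{equation}
The same holds for $F_j$ and $\mu$. The $\mu_i$ are doubling, so \eqref{eq:ratio} gives $G_j/G_0=F_j/F_0\asymp1$.

Put $\gamma_i=-\lambda\hat\nu_i'/\hat\nu_i\ge0$ and $\Gamma=\sum_i\gamma_i$. Suppose that $\Gamma$ is unbounded. Choose $\Lambda_n\to\infty$ with $\Gamma(\Lambda_n)=\max_{[0,\Lambda_n]}\Gamma\to\infty$, and set
\[
g_{n,i}(x)=\gamma_i(\Lambda_ne^x)/\Gamma(\Lambda_n).
\]
Since $\log\hat\nu_i$ is convex, $\gamma_i(\lambda)/\lambda$ is nonincreasing. Therefore $0\le g_{n,i}(x)\le\max(1,e^x)$ for all $x$, and $\sum_ig_{n,i}(x)\ge e^x$ for $x\le0$. A subsequence converges weak-$*$ on bounded intervals to a nonzero $g\ge0$. For fixed $x$, \eqref{eq:sandwich} gives
\[
(\mathcal Kg_n)_j(x)=-\frac{\log(G_j/G_0)(\Lambda_ne^x)}{\Gamma(\Lambda_n)}+O_x(\epsilon)+o(1).
\]
Letting $n\to\infty$ and then $\epsilon\to0$ yields $\mathcal Kg=0$. Convolve $g$ with a nonnegative mollifier. By Lemma~\ref{lem:system}, the result decays faster than every exponential at $+\infty$, and it is bounded at $-\infty$. Its integral against $e^x$ is then a nonzero vector in the kernel of $\mathsf K(-1)$. This contradicts (G1), so $\Gamma$ is bounded.

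\smallskip
\emph{Agreement to infinite order.} Fix $N$. On $|\p|\le\lambda^{-3/4}$, Taylor's formula writes $\exp(-\lambda(Y_j-\sum_ia_{ji}p_i))$ as $1$, plus a finite combination of monomials $\lambda^k\p^m$ with $|m|\ge2k\ge2$, plus $O(\lambda^{-N})$. By \eqref{eq:doubling}, the region $|\p|>\lambda^{-3/4}$ contributes a flat relative error. Write $u_i(x)=\log\hat\mu_i(e^x)$. Integration gives
\[
F_j(e^x)=\exp\Big(\sum_iu_i(x+\alpha_{ji})\Big)\Big(1+\sum_{n\ge1}e^{-nx}P_{jn}+O(e^{-Nx})\Big).
\]
The sum is finite. Each $P_{jn}$ is a polynomial in the derivatives $u_i^{(k)}(x+\alpha_{ji})$, $k\ge1$, whose coefficients do not depend on the measure. The same expansion holds for $G_j$ and $\nu$, and all the derivatives involved are bounded.

Let $h_i(x)=\log(\hat\mu_i/\hat\nu_i)(e^x)$, and now put $g_i=h_i'$. Subtracting the logarithms of the two expansions gives, for some $k_N$,
\begin{equation}\label{eq:expansion}
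\Big|\log\frac{F_j}{G_j}(e^x)-\sum_ih_i(x+\alpha_{ji})\Big|
\le C_Ne^{-x}\max_{i,\ 0\le k\le k_N}|g_i^{(k)}(x+\alpha_{ji})|+C_Ne^{-Nx}.
\end{equation}
By \eqref{eq:ratio}, the logarithm does not depend on $j$. Thus each component of $\mathcal Kg$ is at most twice the largest right-hand side in modulus.

The functions $g$ and $\mathcal Kg$ are bounded together with all their derivatives. Suppose that $g=O(e^{-\beta x})$ for some $\beta\ge0$. The Landau--Kolmogorov interpolation inequalities on $[x,\infty)$ show that every derivative of $g$ is $O(e^{-(\beta-1/8)x})$. By \eqref{eq:expansion}, $\mathcal Kg=O(e^{-(\beta+7/8)x})$. By interpolation again, its derivatives are $O(e^{-(\beta+3/4)x})$. Lemma~\ref{lem:system} now gives $g=O(e^{-(\beta+1/2)x})$.

By induction, $h_i$ tends to a constant $\log\kappa_i$ faster than every exponential. Then \eqref{eq:expansion} gives $F_j/G_j\to\prod_i\kappa_i$. Replace $\nu_i$ by $\kappa_i\nu_i$ and $G_j$ by $G_j\prod_i\kappa_i$. Put $\sigma_i=\mu_i-\nu_i$, and define
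\[
f_0=F_j/G_j-1,\qquad f_i(\zeta)=\hat\sigma_i(\zeta)/\hat\mu_i(|\zeta|)\quad(1\le i\le d).
\]
The function $f_0$ does not depend on $j$. Both $\hat\sigma_i$ and $F_j-G_j$ are flat on the positive axis. By (F3), $|G_j(\lambda)|\asymp\prod_i\hat\mu_i(|\lambda|)$ for large $\lambda$ in a sector $|\arg\lambda|\le\theta$. By (F2) and \eqref{eq:doubling}, all of $f_0,\dots,f_d$ are flat in that sector.

\smallskip
\emph{Exact agreement.} We have
\begin{equation}\label{eq:telescope}
\mu-\nu=\sum_{k=1}^d\nu_1\otimes\dots\otimes\nu_{k-1}\otimes\sigma_k\otimes\mu_{k+1}\otimes\dots\otimes\mu_d .
\end{equation}
Let $U_{jk}$ and $A_{jk}$ be the functions of Lemma~\ref{lem:kernel} for $Y_j$ and the $k$th term. Decrease $\theta$ so that the lemma applies to all of them, and take $\delta=\theta/4$. For large $\lambda$ in the sector,
\begin{equation}\label{eq:rows}
f_0(\lambda)=\sum_{k=1}^d\frac{U_{jk}(\lambda)}{G_j(\lambda)}+O(e^{-c|\lambda|}),\qquad
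\Big|\frac{A_{jk}(\lambda,0)}{G_j(\lambda)}\Big|\asymp\frac1{\hat\mu_k(|\lambda|)} .
\end{equation}

We will choose $\epsilon$ small, then $N$ large, and then let $\Lambda\to\infty$. The constants $C,c$ below are independent of all three. Define
\[
\Omega=\{|\zeta|\ge\Lambda/2,\ |\arg\zeta|\le\theta\},\qquad
\Omega'=\{|\zeta|\ge\Lambda,\ |\arg\zeta|\le\theta/2\},
\]
\[
\Phi(\zeta)=N\log|\zeta|-\epsilon\Lambda\Big(|\arg\zeta|+\frac{\Lambda}{|\zeta|}\Big),\qquad
M_*=\max_{0\le i\le d}\ \sup_{\Omega}|f_i|e^{\Phi}.
\]
Flatness shows that $M_*<\infty$, and that
\begin{equation}\label{eq:boundary}
|f_i|e^\Phi\le C_Ne^{-\theta\epsilon\Lambda/2}\qquad\text{on }\Omega\setminus\Omega'.
\end{equation}

Fix $i\in\{0,\dots,d\}$ and $\zeta\in\Omega'$. Put $\lambda=\zeta/a_{ii}$ and $\zeta_k=a_{ik}\lambda$ for $0\le k\le d$. Thus $\zeta_i=\zeta$ and $\zeta_0=\lambda$. By \eqref{eq:dominance}, every $\zeta_k$ lies in $\Omega'$, and
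\begin{equation}\label{eq:gain}
\Phi(\zeta_k)-\Phi(\zeta)\ge\chi N+(1-e^{-\chi})\,\epsilon\Lambda^2/|\zeta|\qquad(k\ne i).
\end{equation}
The disc of radius $\delta|\zeta_k|$ about $\zeta_k$ lies in $\Omega$. Once $\epsilon\Lambda\ge N$, the Lipschitz constant of $\Phi$ on this disc is at most
\[
\ell=8\epsilon\Lambda/|\zeta|+|\zeta|^{-1/2}.
\]
For small $\epsilon$ and large $\Lambda$, we have $\ell\le9\epsilon\le\ell_0$. Also $|\zeta|\ell^2\le2+128\epsilon^2\Lambda^2/|\zeta|$. For $k\ge1$, the measure $\sigma_k$ satisfies \eqref{eq:growth} at $\zeta_k$ with
\[
M=C\hat\mu_k(|\lambda|)M_*e^{-\Phi(\zeta_k)} .
\]

Use \eqref{eq:rows} with $j=i$. Estimate the terms $U_{ik}$ with $k\ne i$ by Lemma~\ref{lem:kernel}(a). If $i\ge1$, also apply Lemma~\ref{lem:kernel}(b) to $U_{ii}$, as \eqref{eq:dominance} permits, and use $|f_0(\lambda)|\le M_*e^{-\Phi(\zeta_0)}$. In both cases,
\[
|f_i(\zeta)|\le C\ell M_*e^{-\Phi(\zeta)}+CM_*\sum_{k\ne i}e^{-\Phi(\zeta_k)+C|\zeta|\ell^2}+C|\zeta|^Ce^{-c\ell|\zeta|}.
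\]
Multiply by $e^{\Phi(\zeta)}$. Using \eqref{eq:gain}, $e^{\Phi(\zeta)}\le|\zeta|^N$ and $\ell|\zeta|=8\epsilon\Lambda+|\zeta|^{1/2}$, we obtain
\[
|f_i(\zeta)|e^{\Phi(\zeta)}\le CM_*\Big[\epsilon+\exp\Big(-\chi N+(C\epsilon^2-c\epsilon)\frac{\Lambda^2}{|\zeta|}\Big)\Big]+C_Ne^{-c\epsilon\Lambda}.
\]
Choose $\epsilon$, and then $N$, so that the coefficient of $M_*$ is at most $1/2$. Together with \eqref{eq:boundary}, this gives $M_*\le C_Ne^{-b\epsilon\Lambda}$ for some fixed $b\in(0,1)$ and all large $\Lambda$. At the real point $\zeta=2\Lambda/b$, we have $\Phi(\zeta)\ge-b\epsilon\Lambda/2$. Hence
\[
|f_i(2\Lambda/b)|\le C_Ne^{-b\epsilon\Lambda/2}.
\]
Each $\hat\sigma_i$ therefore decays exponentially on the positive axis. By (F1), $\sigma_i$ vanishes near $0$.
\end{proof}

\subsubsection{From one corner to the whole population}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose the times so that any $d+2$ of them are admissible for every corner of $\mu$ (Lemma~\ref{lem:admissible}), and so that \eqref{eq:ties} holds for the lists of curves used below. There are finitely many types of such lists. Their only fixed ingredients are the model and the corners of $\mu$. Everything that depends on $\nu$, on the marginals of $\mu$, or on the noise is treated as a parameter.

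\smallskip
\emph{Eliminating the noise.} Let $L_j$ and $L_j^*$ be the Laplace transforms of $y(t_j;\cdot)_\#\mu$ and $y(t_j;\cdot)_\#\nu$. The characteristic functions of $\eta$ and $\eta'$ are nonzero near $0$. Equality of snapshots therefore gives
\begin{equation}\label{eq:cross}
L_jL_k^*=L_kL_j^*
\end{equation}
on a segment of the imaginary axis, and hence on $\C$. Let $v_j$ and $v_j^*$ be the least values of $y(t_j;\cdot)$ over the corners of $\mu$ and of $\nu$, respectively. By (A1), these are the left ends of the two image measures. By (F1) and \eqref{eq:cross}, $b=v_j-v_j^*$ does not depend on $j$.

Suppose that $b\ne0$. Consider the trajectories of the corners of $\mu$, together with those of the corners of $\nu$ shifted by $b$. By (A2), every $t_j$ is a tie for this list. The list has at most $dH+1<T$ parameters, contrary to \eqref{eq:ties}. Thus $b=0$.

\smallskip
\emph{Matching one pair.} Let $H_0$ be the number of corners common to $\mu$ and $\nu$. The trajectories of all corners involve at most $d(H-H_0)$ parameters. The number of times that are not ties is therefore at least
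\[
T-d(H-H_0)>(d+1)H_0 .
\]
At each such time, $v_j$ is attained at exactly one corner, which must be common. Hence one common corner is strictly lowest at $d+2$ times. Proposition~\ref{prop:corner} applies at these times, with $F_j=e^{\lambda v_j}L_j$ and $G_j=e^{\lambda v_j}L_j^*$.

Call a peak of $\mu$ and a peak of $\nu$ \emph{matched} if they have the same corner $\cc$ and can be factored so that $\mu_i=\nu_i$ near $c_i$ for every $i$. Multiply $\nu$ by the constant $\prod_i\kappa_i$ just obtained. Then \eqref{eq:cross} still holds, and at least one pair is matched.

Let $\rho_j=y(t_j;\cdot)_\#(\mu-\nu)$. On the real axis, $\hat\rho_j/L_j^*$ does not depend on $j$. By (F1),
\begin{equation}\label{eq:start}
\lft(\rho_j)=v_j+s_0\qquad(1\le j\le T)
\end{equation}
for a single $s_0\in[0,\infty]$. At the $d+2$ times above, $\rho_j$ vanishes near $v_j$. So $s_0>0$.

\smallskip
\emph{Decomposing the difference.} Write $\mu-\nu$ as a sum of nonzero pieces of three types, and attach a point of $Q$, its \emph{anchor}, to each piece.
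\begin{enumerate}
\item A peak whose corner is not common, with its sign. The anchor is its corner.
\item The difference of two unmatched peaks with a common corner. The anchor is that corner.
\item A nonzero term of \eqref{eq:telescope} for a matched pair with corner $\cc$. If the term contains $\sigma_i$, the anchor is $\cc+s_i\ee_i$, where $s_i=\lft(\sigma_i)-c_i>0$.
\end{enumerate}
By (A1), the image of a piece under $y(t_j;\cdot)$ has no support below the value at its anchor. For types 1 and 3, the image begins exactly at that value. For type 3 this is Lemma~\ref{lem:kernel}(c), which applies because the other factors agree with those of $\mu$ near the corner and so are doubling.

The anchors are distinct. This is clear among types 1 and 2, and among pieces from the same matched pair. Every anchor lies in the box of a peak that produces it. An anchor of type 3 differs from the corner of its pair in only one coordinate. By separation in two coordinates, it lies in the box of no peak outside that pair.

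\smallskip
\emph{Excluding every piece.} Suppose that at least one piece exists. Let $H_1$ be the number of pieces of type 2. Since a matched pair exists, $H_1<H$. Consider the trajectories of all anchors. If $s_0<\infty$, add the trajectories of the corners of $\mu$ shifted by $s_0$. By (A2) and $s_0>0$, no two curves in this list are identical.

Each peak of $\nu$ that is not in a piece of type 2 contributes at most $d$ parameters to the list, either its corner or its numbers $s_i$. The only other parameter is $s_0$. By \eqref{eq:ties}, the number of times that are not ties is at least
\[
T-d(H-H_1)-1=dH_1+H>(d+1)H_1 .
\]

At such a time $t_j$, exactly one anchor has the lowest value $v$, and $v\ne v_j+s_0$. If its piece were of type 1 or 3, we would have $\lft(\rho_j)=v$, contrary to \eqref{eq:start}. So the piece is of type 2, and $\lft(\rho_j)>v$. The images of its two peaks therefore agree near $v$.

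By the pigeonhole principle, this occurs for the same piece at $d+2$ times. Apply Proposition~\ref{prop:corner} to its two peaks with $F_j=G_j$. We obtain $\mu_i=\kappa_i\nu_i$ near the corner, with $\prod_i\kappa_i=1$. The two peaks are thus matched, which contradicts the definition of type 2.

There are no pieces, so $\mu$ equals the rescaled $\nu$. Both were probability measures before rescaling, so the constant is $1$ and $\mu=\nu$. Finally, $L_1$ is entire and nonzero, so its zeros are isolated. Equality of the first snapshots shows that the characteristic functions of $\eta$ and $\eta'$ agree on a dense set. By continuity, $\eta=\eta'$.
\end{proof}

\end{document}
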